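\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Pricing Against a Buyer Who Learns: The Sharp Minimax Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices to a buyer with a changing value and sees only whether she buys. Paes Leme, Sivan, Teng and Worah bound the revenue loss in terms of how fast the value moves. One of their motivations is a buyer who is learning her own value, which then forms a martingale in $[0,1]$. We ask how much such learning can cost the seller when its speed is not restricted at all. The minimax loss over $T$ rounds, measured against the sum of the buyer's values, is $(\kappa+o(1))T^{2/3}$, where $\kappa\approx0.765$ is given by the Airy function. One deterministic algorithm attains the optimal constant for every starting value. Randomization does not improve the constant, and neither does seeing the value after each round. The two together improve it by a factor of exactly $(2/3)^{2/3}$.
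\end{abstract}

\section{Introduction}

We study repeated sales to a buyer whose value $v_t$ changes over time. The seller learns one bit per round, loses the whole sale if he overprices even slightly, and is compared with the first-best revenue $\sum_t v_t$. Paes Leme, Sivan, Teng and Worah~\cite{PSTW} analyzed this problem when the value moves by at most $\eps$ per round. Their total loss is $\tilde O(T\eps^{1/2})$ for adversarial values and $\tilde O(T\eps^{2/3})$ for martingale values.

For adversarial values, some limit on movement is clearly needed. For martingales it is not, because a martingale in $[0,1]$ has only a bounded amount of variance to spend. The buyer may spend it early or late, gradually or in jumps, and in response to the prices. This gives a game with no changing rate in it. \emph{What is the most costly way for a buyer to learn her value, and exactly how much does it cost the seller?} We determine the value of this game to leading order and give asymptotically optimal strategies for both sides.

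\paragraph{Motivation} An advertiser who is unsure what an impression is worth acts on a conditional expectation. Whatever data she collects, this expectation is a martingale. Conversely, every martingale in $[0,1]$ is the sequence of posterior means of some true value in $\{0,1\}$. The martingale property therefore follows from Bayesian updating alone. A bound on the changing rate is a further assumption, which a single informative experiment can violate. Our guarantees hold for every source of information.

\paragraph{Related Work}
For a fixed value, Kleinberg and Leighton~\cite{KL} showed that the optimal loss is $\Theta(\log\log T)$. The closest work to ours is~\cite{PSTW}, which also treats time-dependent rates $\eps_t$ that are known or non-increasing. These rates must hold surely, so the resulting bounds are linear in $T$ for a buyer who makes one large jump at an unpredictable time. Feng and Rezaeimoghadam~\cite{FR} obtain loss $O((\sqrt{TV}+1)\log T)$ given a bound $V$ on the total variation. A bounded martingale can have variation of order $\sqrt T$, where this bound is $T^{3/4}\log T$. Du et al.~\cite{Du} find regret of order $T^{1/3}$ in a specific model of two-sided learning from Bernoulli outcomes. Robustness to the buyer's information has been studied for a single sale by Roesler and Szentes~\cite{RS}, and for a durable good by Libgober and Mu~\cite{LM}.

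Our main theorem is a pricing counterpart of a theorem of Mertens and Zamir~\cite{MZ}. They showed that the largest expected variation of a $T$-step martingale in $[0,1]$ is asymptotic to $\sqrt T$ times the normal density at its $v_0$-quantile. Our use of a tangent line as the seller's state follows De Meyer's dual approach to such problems~\cite{DM96,DM98}. In continuous time, Backhoff-Veraguas and Zhang~\cite{BZ} maximize integrated powers of the volatility of a martingale in $[0,1]$, also by reduction to an ordinary differential equation. Their problem involves neither prices nor partial feedback. We credit other tools where we use them.

\section{Setting}

\paragraph{General setting.} The buyer starts at $v_0\in[0,1]$. In round $t\in[T]$ she draws $v_t\in[0,1]$ from a distribution with mean $v_{t-1}$. The distribution may depend on earlier values, earlier prices and her earlier coin flips. We call any such strategy a \emph{martingale buyer}. She has \emph{rate} $\eps$ if always $|v_t-v_{t-1}|\le\eps$, which is the stochastic environment of~\cite{PSTW}. No rate is assumed unless stated.

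Simultaneously, the seller posts $p_t\in[0,1]$. The item sells if $v_t\ge p_t$. With \emph{binary feedback} the seller then sees $\sigma_t=\one\{v_t\ge p_t\}$, and with \emph{full feedback} he sees $v_t$. He knows $T$.

Let $\F_t$ contain the seller's private random seed and everything that happens through round $t$. Then $p_t$ is $\F_{t-1}$-measurable and $(v_t)$ is an $(\F_t)$-martingale. Thus every affine function $h$ with bounded $\F_t$-measurable coefficients satisfies
\begin{equation}\label{eq:affine}
\E\,h(v_s)=\E\,h(v_t)\qquad\text{for } s\ge t.
\end{equation}

\paragraph{Loss metrics.} Write $\ell(p,v)=v-p\one\{v\ge p\}\in[0,1]$. The \emph{revenue loss} is $\E\sum_t\ell(p_t,v_t)$ and the \emph{symmetric loss} is $\E\sum_t|v_t-p_t|$. Unlike~\cite{PSTW}, we do not divide by $T$. We write $x^+=\max\{x,0\}$, and $S_n=\xi_1+\dots+\xi_n$ for a sum of independent fair signs.

\section{Our Results and Techniques}

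Let $\Ai$ be the Airy function, the standard solution of $\Ai''(s)=s\Ai(s)$ that decays at $+\infty$. Let $a_1\approx-2.338$ be its largest zero. On $[a_1,\infty)$ define
\[
f(s)=\frac{\Ai(s)^2}{\Ai'(a_1)^2},\qquad
G(s)=\frac{\Ai'(s)^2-s\Ai(s)^2}{\Ai'(a_1)^2}.
\]
Then $G'=-f$, $G(a_1)=1$ and $G(\infty)=0$, so $f$ is a probability density with upper tail $G$. Define the \emph{Airy profile} $I$ on $[0,1]$ by
\[
I(G(s))=f(s),\qquad I(0)=0.
\]

\paragraph{Our results} Against martingale buyers starting at $v_0$, the minimax revenue loss is as follows, up to an error $o(T^{2/3})$ that is uniform in $v_0$ (Theorems~\ref{thm:main}, \ref{thm:fulldet} and~\ref{thm:fullrand}).
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Binary feedback & Full feedback\\
\midrule
Deterministic seller & $(3T/2)^{2/3}I(v_0)$ & $(3T/2)^{2/3}I(v_0)$\\
Randomized seller & $(3T/2)^{2/3}I(v_0)$ & $T^{2/3}I(v_0)$\\
\bottomrule
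\end{tabular}
\end{center}
Our algorithms are not told $v_0$, and our lower bounds apply to algorithms that are. The density $f$ peaks at the largest zero $a_1'\approx-1.019$ of $\Ai'$. The hardest starting value is therefore $G(a_1')\approx0.595$, and the worst-case constant under binary feedback is
\[
\kappa=\Big(\frac32\Big)^{2/3}\frac{\Ai(a_1')^2}{\Ai'(a_1)^2}\approx0.765.
\]

The lower bound for binary feedback needs only very small moves. It holds for buyers of rate $\eps$ whenever $\eps\sqrt T\to\infty$. In particular, for every fixed $\eps>0$ the loss is asymptotic to $\kappa T^{2/3}$, with no dependence on $\eps$. The threshold $T^{-1/2}$ is the right one, since the loss is $o(T^{2/3})$ when $\eps\sqrt T\to0$ (Theorem~\ref{thm:ramp}).

\paragraph{Our techniques}
\emph{Step 1: finding the profile.} This step is a heuristic that guides the proofs. Let $W_n(v)$ be the loss with $n$ rounds left, and suppose the seller prices a margin $m$ below the value. A quiet round costs him $m$, so $\partial_nW=m$. The buyer can cause a lost sale, worth $v$, by spending variance $m^2$. This lowers her future payoff by $\frac12|W''|m^2$, and the seller should make her indifferent. Substituting $W_n=(3n/2)^{2/3}I$ turns the two conditions into $I^2I''=-2v$, which the Airy profile solves.

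\emph{Step 2: the algorithm.} The seller cannot evaluate $W_n(v_t)$, so he carries a tangent line of $W_n$ instead. By~\eqref{eq:affine}, the buyer's moves do not change the expected height of this line. The loss is affine in $v$ on each side of the price, so one bit suffices to choose the next tangent. No checking rounds or repeated binary searches are needed.

\emph{Step 3: the worst buyer.} She learns just enough to make her value a shifted exponential variable of scale $m$, and then waits until she turns down a price. By memorylessness, each sale leaves her an expected surplus of at least about $m$, however the seller raises his prices. After a lost sale she learns again.

\paragraph{Comment on the horizon.} The lower bound of $\Omega(\eps^{2/3})$ per round in~\cite[Theorem 4.3]{PSTW} uses an unbiased walk, which reaches the boundary of $[0,1]$ after about $\eps^{-2}$ rounds. The walk can be kept moving by reflection, but it then ceases to be a martingale. For martingales, Theorem~\ref{thm:ramp} shows that this bound cannot persist when $T\gg\eps^{-2}$, and Theorem~\ref{thm:main} gives the answer in that whole range.

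\paragraph{Comment on adaptivity.} As in~\cite{PSTW}, the buyer may react to past play. This makes no difference against a deterministic seller, whom she can simulate. The buyer of Theorem~\ref{thm:fullrand} ignores prices. Three entries of the table therefore also hold for oblivious buyers. For a randomized seller with binary feedback against an oblivious buyer, we prove only that the constant lies between $I(v_0)$ and $(3/2)^{2/3}I(v_0)$.

\section{Warmup: Sublinear Loss Without a Changing Rate}

We start with the symmetric loss, which we need later as a subroutine. The result is a short combination of Cover's prediction strategy~\cite{Cover} with De Meyer's argument for maximal variation~\cite{DM98}.

\begin{theorem}\label{thm:sym}
There is a deterministic algorithm with binary feedback whose symmetric loss against every martingale buyer is at most $\frac12\E|S_T|\le\frac12\sqrt T$. Further, some martingale buyer forces symmetric loss at least $\frac12\E|S_T|$ on every algorithm.
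\end{theorem}

\begin{proof}
Let $s_t=2\sigma_t-1$, $X_t=s_1+\dots+s_t$ and $\phi_n(x)=\E(x+S_n)^+$. Post
\[
p_t=\tfrac12\big(\phi_{T-t}(X_{t-1}+1)-\phi_{T-t}(X_{t-1}-1)\big)\in[0,1].
\]
Then $s_tp_t=\phi_{T-t}(X_t)-\phi_{T-t+1}(X_{t-1})$, so $\sum_ts_tp_t=X_T^+-\E S_T^+$. By~\eqref{eq:affine}, $\E\sum_ts_tv_t=\E[X_Tv_T]\le\E X_T^+$. Since $|v_t-p_t|=s_t(v_t-p_t)$, the loss is at most $\E S_T^+=\frac12\E|S_T|$.

For the lower bound, let $v_t=\Pr[S_T>0\mid\xi_1,\dots,\xi_t]$. The sign $\xi_t$ is independent of $p_t$, so $\E|v_t-p_t|\ge\E[\xi_t(v_t-p_t)]=\E[\xi_tv_T]$. These terms sum to $\E S_T^+$.
\end{proof}

For the revenue loss, the right order is reached by raising the price slightly after each sale and cutting it after each lost sale. The analysis uses the quadratic potential of online gradient descent~\cite{Zink}. It also removes the logarithmic factor from the upper bound of~\cite[Theorem 4.3]{PSTW}.

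\begin{theorem}\label{thm:ramp}
There is a deterministic algorithm with binary feedback and revenue loss $O(T^{2/3})$ against every martingale buyer. If the buyer has a known rate $\eps\ge1/T$, there is one with revenue loss $O(T\eps^{2/3})$.
\end{theorem}

\begin{proof}
Suppose we know $q_1\in[0,1]$ and $Q\in(0,\frac14]$ with $\E(v_T-q_1)^2\le Q$. Let $m=(2Q/T)^{1/3}\le1$ and post $p_t=(q_t-m)^+$. After a sale set $q_{t+1}=\min\{1,q_t+m^2/2\}$, and otherwise set $q_{t+1}=q_t-m$. We claim that
\[
\ell(p_t,v_t)+\frac{(v_t-q_{t+1})^2-(v_t-q_t)^2}{m^2}\le m+\frac{m^2}4.
\]
Let $x=v_t-q_t$. After a sale, the two terms on the left are at most $x+m$ and $-x+m^2/4$. After a lost sale we have $x<-m$, and they are at most $1$ and $2x/m+1<-1$. This proves the claim.

The martingale property gives $\E(v_{t+1}-q_{t+1})^2=\E(v_t-q_{t+1})^2+\E(v_{t+1}-v_t)^2$. Summing the claim over $t$ thus bounds the loss by
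\[
\tfrac54mT+\E(v_T-q_1)^2/m^2\le\tfrac74(2Q)^{1/3}T^{2/3}.
\]
The first statement follows with $q_1=\frac12$ and $Q=\frac14$. It implies the second unless $(T+36)\eps^2\le\frac14$. In that case, first locate the value to within $6\eps$ in $O(\log T)$ rounds by binary search~\cite[Algorithm 2]{PSTW}. Then start the rule above from this estimate with $Q=(T+36)\eps^2$. The cost of the search is absorbed because $T\eps^{2/3}\ge T^{1/3}$.
\end{proof}

\section{Changing Rate is Unrestricted, Feedback is Binary}

We now prove the main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with binary feedback, knowing only $T$, whose revenue loss against every martingale buyer is at most
\[
(3T/2)^{2/3}I(v_0)+o(T^{2/3}).
\]
Further, suppose $\eps=\eps(T)$ satisfies $\eps\sqrt T\to\infty$. For every $v_0$ there is a martingale buyer of rate $\eps$ against whom every randomized algorithm with binary feedback has revenue loss at least $(3T/2)^{2/3}I(v_0)-o(T^{2/3})$. Both errors are uniform in $v_0$.
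\end{theorem}

The proof uses three building blocks. The last two have a parameter $\theta$, which is $\frac32$ here and will also take the value $1$ in Section~\ref{sec:full}.

\begin{lemma}\label{lem:ode}
The profile $I$ is continuous on $[0,1]$ and vanishes at $0$ and $1$. On $(0,1)$ it is smooth and positive, and $I(v)^2I''(v)=-2v$.
\end{lemma}

\begin{proof}
The function $f$ is positive on $(a_1,\infty)$ and tends to $0$ at both ends. Since $G'=-f$, this gives everything except the equation. Differentiating $I(G(s))=f(s)$ gives $I'(G(s))=-2\Ai'(s)/\Ai(s)$. Differentiating again,
\[
-f(s)\,I''(G(s))=2\,\frac{\Ai'(s)^2-s\Ai(s)^2}{\Ai(s)^2}=\frac{2G(s)}{f(s)}.\qedhere
\]
\end{proof}

The derivatives of $I$ are unbounded near the endpoints, so the seller uses a slightly stretched profile. Fix $\eta\in(0,\frac14)$. Implicit constants below may depend on $\eta$. Let
\[
J(v)=(1+2\eta)\,I\Big(\frac{v+\eta}{1+2\eta}\Big),\qquad V_n(v)=(\theta n)^{2/3}J(v).
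\]
On $[0,1]$ the function $J$ is smooth and positive, and $J^2J''=-2(v+\eta)$. Moreover $J\to I$ uniformly as $\eta\to0$. Let $h_{n,q}(v)=V_n(q)+V_n'(q)(v-q)$ be the tangent of the concave function $V_n$ at $q$.

\begin{lemma}\label{lem:step}
Let $Y=1$ if $\theta=\frac32$. Let $Y=\sqrt U$, with $U$ uniform on $[0,1]$, if $\theta=1$. There is $C=C(\eta)$ such that for all $n\ge1$ and $q,v\in[0,1]$, the price $p=(q-mY)^+$ with $m=(\theta n)^{-1/3}J(q)$ satisfies
\[
\E_Y\,\ell(p,v)+V_{n-1}(v)\le h_{n,q}(v)+Cn^{-2/3}.
\]
\end{lemma}

\begin{proof}
In both cases $\E Y=2\theta/3$ and $\Pr[Y<y]\le y^2$ for all $y$. Let $x=v-q$. We have $\ell(p,v)=v-p+p\one\{v<p\}$ and $q-mY\le p\le q$. Also $v<p$ implies $mY<-x$. Hence
\begin{equation}\label{eq:oneround}
\E_Y\ell(p,v)\le x+\frac{2\theta}3m+\frac{qx^2}{m^2}
\le\frac{2\theta}3m+\Big(q+\frac\eta2\Big)\frac{x^2}{m^2}+\frac{m^2}{2\eta},
\end{equation}
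where the second step is the AM--GM inequality. The last term is $O(n^{-2/3})$.

Let $B=h_{n,q}(v)-V_{n-1}(v)$. Apply Taylor's theorem to $h_{n,q}-V_n$, and the concavity of $n\mapsto n^{2/3}$ to $V_n-V_{n-1}$. For some $\zeta$ between $q$ and $v$,
\[
B\ge(\zeta+\eta)\frac{J(q)^2}{J(\zeta)^2}\cdot\frac{x^2}{m^2}+\frac{2\theta}3m\,\frac{J(v)}{J(q)}.
\]
In particular $B\ge0$, so by enlarging $C$ we may assume that $n$ is large. If $B\ge1$ we are done, since $\ell\le1$. Otherwise the first term shows that $|x|=O(n^{-1/3})$. For large $n$ this gives
\[
B\ge\Big(q+\frac\eta2\Big)\frac{x^2}{m^2}+\frac{2\theta}3m-O(n^{-2/3}).
\]
Comparing with~\eqref{eq:oneround} proves the lemma.
\end{proof}

For the lower bounds, the buyer plays in phases. Her \emph{state} is $(n,q)$ when $n$ rounds remain and her latest value is $q$. It is \emph{active} if $n\ge\eta T$ and $q\in[\eta,1-\eta]$. In all lower bounds we write
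\[
m=(\theta n)^{-1/3}I(q),
\]
which is $\Theta(T^{-1/3})$ in active states. Terms $o(1)$ refer to $T\to\infty$ with $\eta$ fixed, uniformly over active states.

\begin{lemma}\label{lem:phase}
Fix a class of algorithms. Suppose that for every $\eta$ there is $C$ such that the following holds for all large $T$. From any active state $(n,q)$, the buyer can play a martingale phase that stops after $\tau\in[1,CT^{1/3}]$ rounds at a value $q'$ with $|q'-q|\le CT^{-1/3}$, such that for every algorithm in the class, conditionally on $\F_{T-n}$,
\begin{equation}\label{eq:phase}
\E[\text{loss in the phase}]\ge(1-\eta)\,\E\Big[\frac{q(q'-q)^2}{m^2}+\frac{2\theta}3m\tau\Big].
\end{equation}
Then she can force revenue loss at least $(\theta T)^{2/3}I(v_0)-o(T^{2/3})$, uniformly in $v_0$.
\end{lemma}

\begin{proof}
The buyer plays phases until the state is inactive, and then keeps her value fixed. For large $T$ every phase ends before round $T$. Let $W_n=(\theta n)^{2/3}I$. Then $\partial_nW_n(q)=\frac{2\theta}3m$, and Lemma~\ref{lem:ode} gives $-\frac12W_n''(q)=q/m^2$. These derivatives change by a factor $1+o(1)$ between $(n,q)$ and $(n-\tau,q')$. Therefore
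\[
W_n(q)-W_{n-\tau}(q')\le-W_n'(q)(q'-q)+(1+o(1))\Big[\frac{q(q'-q)^2}{m^2}+\frac{2\theta}3m\tau\Big].
\]
By optional stopping, $\E q'=q$. So the expected loss of a phase is at least $1-\eta-o(1)$ times the expected decrease in $W$. In an inactive state $W\le\omega(\eta)T^{2/3}$, where $\omega(\eta)\to0$ as $\eta\to0$ because $I(0)=I(1)=0$. Summing over the at most $T$ phases, the loss is at least
\[
(1-\eta-o(1))\big(W_T(v_0)-\omega(\eta)T^{2/3}\big).
\]
Now let $\eta$ tend to $0$ sufficiently slowly with $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=\frac32$. We first analyze Algorithm~\ref{alg:main} and then construct the buyer.

\begin{algorithm}[ht]
\caption{Tangent pricing for a martingale buyer, with parameter $\eta$}
\label{alg:main}
\begin{algorithmic}
\STATE Run the algorithm of Theorem~\ref{thm:sym} with horizon $k=\lceil\sqrt T\rceil$, posting $p_1,\dots,p_k$
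\STATE Let $q_{k+1}\in[0,1]$ solve $J'(q_{k+1})=\frac1k\sum_{t\le k}J'(p_t)$
\FOR{$t=k+1,\dots,T$}
\STATE $n\leftarrow T-t+1$
\STATE Post $p_t\leftarrow\big(q_t-(3n/2)^{-1/3}J(q_t)\big)^+$
\STATE $R_t\leftarrow[p_t,1]$ if the item sells, and $R_t\leftarrow[0,p_t]$ otherwise
\STATE Let $q_{t+1}$ maximize $V_{n-1}(v)-(V_n'(q_t)-1)v$ over $v\in R_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{The main loop.} Fix $t>k$ and consider the affine function $g(v)=h_{n,q_t}(v)-v+p_t\sigma_t$. Lemma~\ref{lem:step} says that $g-V_{n-1}\ge-Cn^{-2/3}$ on $R_t$. (After a lost sale $p_t>0$, and the inequality extends to the endpoint $p_t$ by continuity.) The point $q_{t+1}$ minimizes $g-V_{n-1}$ over $R_t$, and the tangent of this function at $q_{t+1}$ is $g-h_{n-1,q_{t+1}}$. By first-order optimality, the tangent is also at least $-Cn^{-2/3}$ throughout $R_t$. Since $v_t\in R_t$,
\[
\ell(p_t,v_t)+h_{n-1,q_{t+1}}(v_t)\le h_{n,q_t}(v_t)+Cn^{-2/3}.
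\]
By~\eqref{eq:affine}, $\E h_{n,q_t}(v_t)=\E h_{n,q_t}(v_{t-1})$. The expectations telescope, and $h_{0,q}=0$, so
\begin{equation}\label{eq:loop}
\E\sum_{t>k}\ell(p_t,v_t)\le\E\,h_{T-k,q_{k+1}}(v_k)+3CT^{1/3}.
\end{equation}

\emph{The initial tangent.} Let $L_p$ be the tangent of $J$ at $p$. The average of $L_{p_1},\dots,L_{p_k}$ lies above $J$ and has the same slope as $L_{q_{k+1}}$, so it lies above $L_{q_{k+1}}$. Using~\eqref{eq:affine}, then Jensen's inequality and Theorem~\ref{thm:sym},
\begin{align*}
\E L_{q_{k+1}}(v_k)\le\frac1k\sum_{t\le k}\E L_{p_t}(v_t)
&\le\frac1k\sum_{t\le k}\big(\E J(v_t)+2\|J'\|_\infty\E|v_t-p_t|\big)\\
&\le J(v_0)+\|J'\|_\infty k^{-1/2}.
\end{align*}
The first $k$ rounds lose at most $k$. With~\eqref{eq:loop}, the total loss is at most $(3T/2)^{2/3}J(v_0)+O(\sqrt T)$. Letting $\eta$ tend to $0$ sufficiently slowly with $T$ proves the upper bound.

\emph{The buyer's phase.} Fix $\eta$ and choose $K$ with $2Ke^{-K}+1/K<\eta^2$. Let $\Phi$ be the standard normal distribution function and put
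\[
\psi(x)=\min\{K,-\ln(1-\Phi(x))\}.
\]
This function is non-decreasing and Lipschitz. It maps a standard normal variable to a unit exponential variable truncated at $K$. In an active state $(n,q)$, take fresh signs $\xi_i$ and set
\[
D=\lceil1/(Km)\rceil,\quad H=\lceil K/m\rceil,\quad X=S_D/\sqrt D,\quad Z=\psi(X),\quad q'=q+m(Z-\E Z).
\]
In round $i\le D$ of the phase, the value is $q+m(\E[Z\mid\xi_1,\dots,\xi_i]-\E Z)$. This is a discrete version of Bass's embedding~\cite{Bass}. If a sale is lost in these $D$ rounds, the phase ends after round $D$. Otherwise the buyer stays at $q'$ until a sale is lost, for at most $H$ further rounds.

All values lie within $mK$ of $q$, hence in $[0,1]$ for large $T$. Each move has size at most $m\operatorname{Lip}(\psi)/\sqrt D=O(T^{-1/2})$, which is below $\eps$ for large $T$. Also $\tau\le D+H=O(T^{1/3})$. It remains to check~\eqref{eq:phase}.

\emph{Approximate memorylessness.} As $D\to\infty$, the central limit theorem gives $\Var Z\le1+o(1)$, since truncation does not increase variance. We claim that for large $T$,
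\begin{equation}\label{eq:memoryless}
\E\big[(Z-\psi(x)-1)\one\{X\ge x\}\big]\ge-2e^{-K}\qquad\text{for all }x.
\end{equation}
Let $z=-\ln(1-\Phi(x))$. If $X$ were standard normal, the left side would be $-e^{-K}$ for $z\le K$ and $-e^{-z}$ for $z>K$. As a function of $X$, the integrand has total variation at most $K+1$. Using the true law of $X$ therefore changes the expectation by at most $(K+1)\sup_y|\Pr[X\le y]-\Phi(y)|=o(1)$. This proves~\eqref{eq:memoryless}.

\emph{The loss on sales.} Condition on $\F_{T-n}$, which includes the seller's seed. Because feedback is binary, there is a fixed sequence $\pi_1,\dots,\pi_{D+H}$ of prices that he posts for as long as all of them sell. For $j\in[H]$, let $A_j$ be the event that the first $D+j$ of them sell.

Every value in the phase is non-decreasing in each sign, so $A_j$ is an increasing event. Given $X$, the positive signs form a uniformly random subset of a given size. Such subsets can be coupled to grow with their size. Hence $\Pr[A_j\mid X=x]$ is non-decreasing on the support of $X$, and we can write
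\[
\Pr[A_j\mid X]=\sum_xc_x\one\{X\ge x\},\qquad c_x\ge0,\quad\sum_xc_x\le1,
\]
where $x$ ranges over that support. If $c_x>0$, then $A_j$ is possible when $X=x$, so $\pi_{D+j}\le q+m(\psi(x)-\E Z)$. By~\eqref{eq:memoryless},
\begin{equation}\label{eq:sales}
\E\big[(q'-\pi_{D+j}-m)\one_{A_j}\big]
\ge m\sum_xc_x\,\E\big[(Z-\psi(x)-1)\one\{X\ge x\}\big]\ge-2me^{-K}.
\end{equation}

\emph{The loss of the phase.} Let $N=\sum_{j\le H}\Pr[A_j]$. By~\eqref{eq:sales}, the sales after round $D$ of the phase contribute expected loss at least $mN-2mHe^{-K}$. The events $A_j$ are nested, so $\Pr[A_H]\le N/H\le mN/K$. Outside $A_H$ some sale is lost, at a cost of at least $q-mK$. Altogether,
\[
\E[\text{loss in the phase}]\ge q+(1-1/K)\,mN-2Ke^{-K}-o(1).
\]
On the other hand, $\E\tau\le D+N+1$ gives
\[
\E\Big[\frac{q(q'-q)^2}{m^2}+m\tau\Big]\le q+mN+1/K+o(1).
\]
Since $1/K<\eta$ and $\eta q\ge\eta^2>2Ke^{-K}+1/K$, inequality~\eqref{eq:phase} holds for large $T$. Lemma~\ref{lem:phase} completes the proof.
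\end{proof}

\section{Changing Rate is Unrestricted, Feedback is Full}\label{sec:full}

The buyer above relies on hiding her value for long stretches. One might expect the seller to gain a good deal from seeing it. A deterministic seller gains nothing to leading order.

\begin{theorem}\label{thm:fulldet}
For deterministic algorithms with full feedback, the minimax revenue loss against martingale buyers is $(3T/2)^{2/3}I(v_0)+o(T^{2/3})$, uniformly in $v_0$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, fix the algorithm and apply Lemma~\ref{lem:phase} with $\theta=\frac32$ and $\tau=1$. The buyer can compute the next price $p$.

If $p\le q-(1-\eta)m$, she stays at $q$. The loss is at least $(1-\eta)m$, as required. Otherwise she moves to $q-(1-\eta)m$ with probability $\eta$, and to $q+\eta m$ with probability $1-\eta$. This move has mean zero and variance $\eta(1-\eta)m^2$, so the right side of~\eqref{eq:phase} is at most $\eta q-\eta^2q+m$. A downward move loses the sale, so the expected loss is at least $\eta(q-m)$. Thus~\eqref{eq:phase} holds once $2m\le\eta^3$.
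\end{proof}

A seller who has both full feedback and private coins does better. He can randomize his margin so that it averages $2m/3$, while a drop of size $x$ loses the sale with probability at most $x^2/m^2$.

\begin{theorem}\label{thm:fullrand}
There is a randomized algorithm with full feedback, knowing only $T$, whose revenue loss against every martingale buyer is at most $T^{2/3}I(v_0)+o(T^{2/3})$. Further, for every $v_0$ there is a martingale buyer who ignores prices and forces revenue loss at least $T^{2/3}I(v_0)-o(T^{2/3})$ on every algorithm. Both errors are uniform in $v_0$.
\end{theorem}

\begin{proof}
Take $\theta=1$. Post any price in round $1$. In round $t\ge2$, post the price of Lemma~\ref{lem:step} with $q=v_{t-1}$, $n=T-t+1$ and a fresh copy of $Y$. This copy is independent of $(v_{t-1},v_t)$. The lemma and~\eqref{eq:affine} give
\[
\E\,\ell(p_t,v_t)+\E V_{n-1}(v_t)\le\E V_n(v_{t-1})+Cn^{-2/3}.
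\]
By telescoping and Jensen's inequality, the loss is at most $1+T^{2/3}J(v_0)+3CT^{1/3}$. Letting $\eta$ tend to $0$ slowly proves the upper bound.

For the lower bound, apply Lemma~\ref{lem:phase} with $\tau=1$. We use a truncated equal-revenue distribution, as in the single-sale problem of~\cite{RS}. Let $r=q-m$ and $z=m/r$. Draw $q'\in[r,re^z]$ with $\Pr[q'\ge x]=r/x$ on this interval. Then $\E q'=r(1+z)=q$ and $|q'-q|=O(m)$, so $q'\in[0,1]$ for large $T$. Every price earns at most $r$ in expectation, so the expected loss is at least $m$. Finally,
\[
\Var q'=2r^2\big(e^z-1-z-z^2/2\big)=(1+o(1))\frac{m^3}{3q}.
\]
The right side of~\eqref{eq:phase} is therefore $(1-\eta)(1+o(1))(m/3+2m/3)$, which is below $m$ for large $T$.
\end{proof}

\end{document}
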